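\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SPD}{\mathbb{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Descent or Divergence: A Classification of Neural Tangent Kernel Weights in Physics-Based Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

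\begin{document}
\maketitle

\begin{abstract}
When several losses are combined in a weighted sum, the weights are often recomputed during training. For physics-informed neural networks (PINNs), they are commonly taken to be a function of the current neural tangent kernel (NTK). We ask which functions of the kernel are stable on every problem whose NTK is bounded and uniformly positive definite, a class on which fixed weights always converge linearly. We answer this for all continuous rules. With at least three residuals, either the rule is a descent method for one fixed weighted loss, or there is such a problem on which the residual grows exponentially, for all small learning rates and an open set of initializations. For an interior and a boundary loss, the first alternative holds exactly when $|\lambda_D-\omega\lambda_B|\le(\lambda_D+\omega\lambda_B)\sin\gamma$ for a constant $\omega$, where $\gamma$ is the angle between the spans of the interior and boundary gradients. Hence every rule that ignores the off-diagonal blocks of the NTK diverges on some problem, unless its weight ratios are constant. Two residuals form an exception, which we also classify. Finally, we give a clipped rule that converges linearly, and we show that collocation points near a corner of the domain force $\gamma$ to be small.
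\end{abstract}

\section{Introduction}

A problem with several objectives $\L_1,\dots,\L_m$ is usually reduced to a single one by forming
\[
    \L(\theta)=\sum_{i=1}^m\lambda_i\L_i(\theta)
\]
with positive weights $\lambda_i$. As long as the weights are fixed, this sum both defines the gradient step and certifies that the step makes progress. Once the weights are recomputed along the way, the certificate is lost, because each step decreases a different function.

Physics-informed neural networks (PINNs) \cite{Raissi} are routinely trained in this manner. Their objectives measure how far a network is from satisfying a partial differential equation (PDE) and its boundary and initial conditions, and these terms can decay at very different speeds. The speeds are governed by the \textit{neural tangent kernel} (NTK) \cite{Jacot}, the Gram matrix of the gradients of the residuals. Wang, Yu, and Perdikaris \cite{WangNTK} proposed to weight each term by the inverse trace of its block of the NTK. Hirsch and Pichi \cite{HP} studied gradient descent with these and with general adaptive weights, assuming that the NTK stays bounded and uniformly positive definite.

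The trace formula is one function of the kernel among many. One could use its square root, the largest eigenvalue of each block, one weight per collocation point, or the weights that give the best condition number. This suggests two questions. First, \textit{which functions of the kernel are safe}, in the sense that training is stable on every problem satisfying the assumptions above? Fixed weights are safe, and so is any rule that happens to decrease some fixed weighted loss. One might expect many more, since stability does not ordinarily require a quadratic Lyapunov function. Second, \textit{how much adaptivity does safety leave}?

We show that there are no other safe rules when the problem has at least three residuals (Theorem~\ref{thm:main}). Every other continuous rule makes the residual grow exponentially on some problem, however small the learning rate. The proof has two parts. Using the Nash--Kuiper embedding theorem, we turn any unstable sequence of kernels into a least squares problem whose own training dynamics runs through that sequence. A safe rule must therefore contract some norm of the residual. Kernels close to rank one then produce a contractive projection along every direction, and the Blaschke--Kakutani theorem forces the norm to be Euclidean.

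For two loss terms this answers the second question exactly (Theorem~\ref{thm:angle}). The ratio of the weights may differ from a fixed value by a factor of at most $(1+\sin\gamma)/(1-\sin\gamma)$, where $\gamma$ is the angle between the spans of the interior and boundary gradients. This angle depends on the off-diagonal block of the NTK. No rule built from the diagonal blocks alone can therefore be both adaptive and safe.

\textit{Outline.} Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:ntk} defines weighting rules. Section~\ref{sec:convergence} proves the classification. Section~\ref{sec:angle} derives the angle bound and a convergent algorithm. Section~\ref{sec:examples} treats the exceptional case of two residuals and estimates the angle for equations on a square.

\subsection{Literature Review}\label{sec:lit}

Adaptive weights for PINNs have been based on gradient statistics \cite{WangGrad} and on the NTK \cite{WangNTK}. Their support is largely empirical, and \cite{Kim} reports a benchmark on which NTK weights do worse than fixed ones. For fixed weights, a uniformly positive definite NTK gives linear convergence \cite{LiuZhuBelkin}, and this has been carried out for wide PINNs in \cite{GaoGuNg,Lyu}. The paper \cite{Zhai} allows changing weights for linear models and wide networks, but assumes that they tend to a limit. The impossibility result of \cite{Letcher} concerns games, in which each player minimizes a separate loss.

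The closest work is \cite{HP}, whose setting we adopt. Theorem~1 there states that the averaged squared residuals tend to zero for arbitrary weights that are bounded above and below, which would make every rule convergent. That statement does not hold, and Remark~\ref{rem:HP} identifies the step that fails. We know of no earlier necessary and sufficient condition for a kernel-based rule to be stable.

Our tools are classical. The link between the stability of switched linear systems and invariant norms goes back to \cite{RotaStrang,Molchanov,BergerWang}, and in general the norm cannot be taken quadratic \cite{DayawansaMartin}. The characterization of Euclidean norms by projections is due to Blaschke and Kakutani \cite{Kakutani,Amir}. The idea of realizing a prescribed flow through an isometric embedding appears in Tao's work on potential wells \cite{Tao}, and our growth estimate is Chetaev's instability argument \cite{Khalil}. Positivity of a symmetrized product of positive definite matrices was studied in \cite{Strang}, and $\cos\gamma$ is the strengthened Cauchy--Schwarz constant of multilevel methods \cite{Eijkhout}.

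\section{Neural Tangent Kernel}\label{sec:ntk}

\subsection{Physics-Informed Residual and Loss}

Let $u_\theta$, with $\theta\in\R^p$, be a model for the problem $\mathcal{D}u=f$ in $\Omega$, $\mathcal{B}u=g$ on $\partial\Omega$. The \textit{residual} $\calR(\theta)\in\R^n$ lists the values of $\mathcal{D}u_\theta-f$ and $\mathcal{B}u_\theta-g$ at $n$ collocation points. Its entries are split into $m\ge2$ blocks of sizes $n_1,\dots,n_m$, and $\L_i$ is half the squared norm of block $i$. For $m=2$ we label the interior and boundary blocks by $D$ and $B$.

We write $\SPD$ for the symmetric positive definite $n\times n$ matrices and $\|\cdot\|$ for the Euclidean and spectral norms. For a symmetric matrix $P$, let
\[
    \L_P(\theta)=\tfrac12\calR(\theta)^\top P\,\calR(\theta).
\]
A \textit{weight matrix} is a matrix $P=\diag(\lambda_1I_{n_1},\dots,\lambda_mI_{n_m})$ with all $\lambda_i>0$, so that $\L_P=\sum_i\lambda_i\L_i$. Taking $m=n$ gives one weight per collocation point.

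\subsection{Neural Tangent Kernel Weighting Rules}

Let $\nabla\calR\in\R^{p\times n}$ have the gradients of the residual entries as its columns. The NTK is $K(\theta)=\nabla\calR(\theta)^\top\nabla\calR(\theta)$, with blocks $K_{ij}$.

\begin{definition}[Rules]
A \emph{loss weighting rule} is a continuous map $\Lambda:\SPD\to\SPD$ whose values are weight matrices. A \emph{rule} is either a loss weighting rule or a continuous map $\Lambda:\SPD\to\SPD$ whose values have uniformly bounded condition numbers.
\end{definition}

The second kind covers full matrices of weights, as allowed in \cite{HP}. The trace weights of \cite{WangNTK} are the loss weighting rule
\begin{equation}\label{eq:trace}
    \lambda_i(K)=\frac{\Tr K}{\Tr K_{ii}}.
\end{equation}
Training with a rule means running
\begin{equation}\label{eq:gd}
    \theta_{t+1}=\theta_t-\eta\nabla\calR(\theta_t)\Lambda_t\calR(\theta_t)
\end{equation}
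with $\Lambda_t=\Lambda(K(\theta_t))$, or the corresponding flow
\begin{equation}\label{eq:flow}
    \dot\theta=-\nabla\calR(\theta)\Lambda(K(\theta))\calR(\theta).
\end{equation}
Along \eqref{eq:flow}, the vector $r(t)=\calR(\theta(t))$ satisfies
\begin{equation}\label{eq:res}
    \dot r=-A\big(K(\theta(t))\big)r,\qquad\text{where}\quad A(K)=K\Lambda(K).
\end{equation}

\section{Convergence Analysis}\label{sec:convergence}

We test rules on the following class of problems.

\begin{assumption}[Regular Residuals]\label{ass}
The map $\calR:\R^p\to\R^n$ is smooth, and:
\begin{enumerate}
    \item There are constants $0<k_{\min}\le k_{\max}$ with $k_{\min}I\preceq K(\theta)\preceq k_{\max}I$ for all $\theta\in\R^p$.
    \item For every symmetric matrix $P$, the gradient $\nabla\L_P$ is Lipschitz on $\R^p$.
\end{enumerate}
\end{assumption}

The kernels of such a problem lie in a compact subset of $\SPD$, and hence so do the weights of any rule. Since $\L_P$ is linear in $P$, the Lipschitz constant is uniform over these weights. Thus all five parts of \cite[Assumption~1]{HP} hold, from every initialization.

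\begin{definition}[Stability, Divergence, and Descent]\label{def:main}
A rule $\Lambda$ is called:
\begin{enumerate}
    \item \emph{stable} if, for every $p$ and every $\calR$ satisfying Assumption~\ref{ass}, the residual is bounded for $t\ge0$ along every solution of \eqref{eq:flow};
    \item \emph{divergent} if there are a residual satisfying Assumption~\ref{ass} with $p=2n+3$, a nonempty open set $\mathcal{U}\subseteq\R^p$, and $c,\eta_0,\varepsilon_0>0$ such that, starting anywhere in $\mathcal{U}$,
    \[
        \|\calR(\theta(t))\|^2\ge ce^{ct}\ \text{ for \eqref{eq:flow}},\qquad \|\calR(\theta_t)\|^2\ge c(1+c\eta)^t\ \text{ for \eqref{eq:gd}},
    \]
    the latter for all $0<\eta\le\eta_0$ and all weights with $\|\Lambda_t-\Lambda(K(\theta_t))\|\le\varepsilon_0$;
    \item a \emph{descent rule} if there is one $P\in\SPD$ such that
    \begin{equation}\label{eq:descent}
        r^\top PK\Lambda(K)r\ge0\qquad\text{for all }K\in\SPD\text{ and }r\in\R^n,
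    \end{equation}
    and a \emph{strict descent rule} if the inequality is strict whenever $r\ne0$.
\end{enumerate}
\end{definition}

By \eqref{eq:res}, condition \eqref{eq:descent} says that $\L_P$ never increases along the flow. To connect the three notions, let
\[
    \mathcal{E}=\{e^{-tA(K)}:K\in\SPD,\ t\ge0\}.
\]
We call a norm $N$ on $\R^n$ \textit{invariant} if $N(Mr)\le N(r)$ for all $M\in\mathcal{E}$ and all $r$. The next two lemmas describe the two possibilities for products of matrices in $\mathcal{E}$.

\begin{lemma}[Existence of an Invariant Norm]\label{lem:norm}
If every finite product of matrices in $\mathcal{E}$ has spectral radius at most one, then the rule has an invariant norm.
\end{lemma}
\begin{proof}
We use the following consequence of the Berger--Wang theorem \cite{BergerWang}. If all products from a finite set of matrices have spectral radius at most one, then for each $\varepsilon>0$ the products of $k$ factors have norm $O((1+\varepsilon)^k)$. Let $M_1,M_2,\dots$ be dense in $\mathcal{E}$. Then
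\[
    N_j(r)=\sup\big\{(1+1/j)^{-k}\|M_{i_1}\cdots M_{i_k}r\| : k\ge0,\ i_1,\dots,i_k\le j\big\}
\]
is a norm, and $N_j(M_ir)\le(1+1/j)N_j(r)$ for $i\le j$. Rescale $N_j$ to have maximum one on the unit sphere. The rescaled norms are $1$-Lipschitz, so a subsequence converges locally uniformly to a seminorm $N\not\equiv0$. It satisfies $N(Mr)\le N(r)$ for all $M\in\mathcal{E}$.

It remains to show that $Z=\{r:N(r)=0\}$ is trivial. This subspace is preserved by $\mathcal{E}$, and hence by every $A(K)$. Thus $Z^\perp\ne\{0\}$ is preserved by every $A(K)^\top=\Lambda(K)K$. Let $0\ne w\in Z^\perp$, and let $v$ be any vector with $\langle v,w\rangle>0$. The matrix
\[
    K=I-\frac{ww^\top}{\|w\|^2}+\frac{vv^\top}{\langle v,w\rangle}
\]
lies in $\SPD$ and maps $w$ to $v$, so $\Lambda(K)v\in Z^\perp$.

For a loss weighting rule, $\Lambda(K)$ is diagonal. Taking $v=w_ie_i$ with $w_i\ne0$ gives $e_i\in Z^\perp$. Taking next $w=e_i$ and $v=e_i+e_j$ gives $e_j\in Z^\perp$ for every $j$, so $Z=\{0\}$. For a rule with bounded condition numbers, suppose that $0\ne z\in Z$ and take $v=z+\varepsilon w$. Then
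\[
    0=\langle z,\Lambda(K)v\rangle\ge\lambda_{\min}(\Lambda(K))\|z\|^2-\varepsilon\lambda_{\max}(\Lambda(K))\|z\|\|w\|,
\]
which is false for small $\varepsilon>0$.
\end{proof}

\begin{lemma}[Escape Function]\label{lem:escape}
Suppose that some finite product of matrices in $\mathcal{E}$ has spectral radius greater than one. Then there are $T>0$, a continuous $T$-periodic path $\bar K(\tau)\in\SPD$, and a $C^1$ function $Q(r,\tau)$ with the following properties. The function $Q$ is a quadratic form in $r$, is $T$-periodic in $\tau$, takes a positive value, and satisfies
\begin{equation}\label{eq:escape}
    \partial_\tau Q-\big\langle\nabla_rQ,A(\bar K(\tau))r\big\rangle>0\qquad\text{wherever }Q\ge0\text{ and }r\ne0.
\end{equation}
\end{lemma}
\begin{proof}
This follows from Floquet theory, as shown in Appendix~\ref{app:escape}.
\end{proof}

Lemma~\ref{lem:escape} prescribes the kernel as a function of time. In training, the kernel must instead be the Gram matrix of one fixed map, evaluated wherever the algorithm goes. The next theorem shows that this constraint does not prevent the instability.

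\begin{theorem}[Construction of a Divergent Problem]\label{thm:construct}
If some finite product of matrices in $\mathcal{E}$ has spectral radius greater than one, then the rule is divergent.
\end{theorem}
\begin{proof}
Take $T$, $\bar K$, and $Q$ from Lemma~\ref{lem:escape}.

\textit{Step 1: a curved parameter space.} Let $\calM=(\R^n\setminus\{0\})\times(\R/T\mathbb{Z})$, with coordinates $(r,\tau)$. For a continuous Riemannian metric $\h$ on $\calM$, let $K_\h$ be the Gram matrix of $\grad_\h r_1,\dots,\grad_\h r_n$, and let
\[
    X_\h=-\sum_{i=1}^n\big(\Lambda(K_\h)r\big)_i\grad_\h r_i .
\]
This is the vector field \eqref{eq:flow} for the residual $r$ on $(\calM,\h)$. With $w=\Lambda(\bar K(\tau))r$, define
\[
    \zeta=d\tau+\frac{w^\top dr}{w^\top\bar K(\tau)w},\qquad \g=dr^\top\bar K(\tau)^{-1}dr+\|r\|^2\zeta^2.
\]
In the coframe $(dr,\zeta)$ the inverse of $\g$ is $\diag(\bar K,\|r\|^{-2})$. Hence $K_\g=\bar K(\tau)$ and $\zeta(X_\g)=0$. It follows that $dr(X_\g)=-\bar Kw=-A(\bar K)r$ and $d\tau(X_\g)=1$. So \eqref{eq:escape} says that $dQ(X_\g)>0$ on $\{Q\ge0\}$.

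\textit{Step 2: embedding in Euclidean space.} The doubling map $(r,\tau)\mapsto(2r,\tau)$ multiplies $\g$ by $4$. Thus $\bar\g=\g/\|r\|^2$ is a metric on the quotient $\bar\calM\cong S^{n-1}\times S^1\times S^1$. This closed manifold embeds as a hypersurface in $\R^{n+2}$, by forming a hypersurface of revolution twice.

The Nash--Kuiper theorem \cite{Nash,Kuiper} states that a smooth, strictly length-decreasing embedding of a closed Riemannian manifold into a Euclidean space of higher dimension is a uniform limit of $C^1$ isometric embeddings. We apply it to a smooth metric close to $\bar\g$ and to an embedding scaled into a small ball, and we approximate the result in $C^1$ by a smooth map. For any $\varepsilon>0$ this gives a smooth embedding $\phi:\bar\calM\to\R^{n+2}$ with $\|\phi\|\le\varepsilon$ whose induced metric lies between $(1-\varepsilon)\bar\g$ and $(1+\varepsilon)\bar\g$. Define
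\[
    \iota:\calM\to\R^{n+3}\setminus\{0\},\qquad \iota(r,\tau)=\|r\|\big(\varepsilon,\phi(r,\tau)\big).
\]
The first coordinate determines $\|r\|$, and $\phi$ determines the rest, so $\iota$ is injective. It is proper because $\varepsilon\|r\|\le\|\iota\|\le2\varepsilon\|r\|$. Moreover,
\[
    d\iota=\|r\|\big((0,d\phi)+(\varepsilon,\phi)\,d\log\|r\|\big),
\]
and $d\log\|r\|$ is a bounded form on $\bar\calM$. So the metric $\h$ induced by $\iota$ lies between $(1-O(\varepsilon))\g$ and $(1+O(\varepsilon))\g$.

The function $dQ(X_\h)/\|r\|^2$ is defined on the compact space $\bar\calM$. Its value at a point depends continuously on the value of $\h$ there, and involves no derivatives of $\h$. We can therefore fix $\varepsilon$ so small that
\begin{equation}\label{eq:escape2}
    dQ(X_\h)>0\quad\text{on }\{Q\ge0\}.
\end{equation}

Let $\calN=\iota(\calM)$, and let $d(y)$ be the distance from $y\in\R^{n+3}$ to $\calN$. The submanifold $\calN$ is invariant under $y\mapsto2y$ and is compact modulo this map. Hence there is $\delta\in(0,1/3)$ such that the nearest point projection $\pi$ onto $\calN$ is a smooth submersion on the tube $\{d(y)<3\delta\|y\|\}$. On this tube, set
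\[
    \rho=r\circ\iota^{-1}\circ\pi,\qquad q=Q\circ\iota^{-1}\circ\pi .
\]
Then $\rho$ is a smooth submersion to $\R^n$, with $\rho(2y)=2\rho(y)$ and $\|\rho(y)\|\le2\|y\|/\varepsilon$, and $q(2y)=4q(y)$. Let
\[
    V=\nabla\rho\,\Lambda(\nabla\rho^\top\nabla\rho)\,\rho .
\]
We need two properties of $V$. At points of $\calN$, the map $d\pi$ is the orthogonal projection onto the tangent space, so $\nabla\rho_i=d\iota(\grad_\h r_i)$ and $V=-d\iota(X_\h)$. Also, $\rho$ is constant along normal segments, so each $\nabla\rho_i$ is orthogonal to $\nabla(d^2)=2(y-\pi(y))$. With \eqref{eq:escape2}, this gives
\begin{equation}\label{eq:V}
    -\langle\nabla q,V\rangle>0\ \text{ on }\calN\cap\{q\ge0\},\qquad \langle\nabla(d^2),V\rangle=0\ \text{ on the tube}.
\end{equation}

\textit{Step 3: a global residual.} Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Let $H=2+4\|\chi'\|_\infty/\varepsilon$. For $\theta=(y,z)\in\R^{n+3}\times\R^n$, define
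\[
    a(y)=\chi\Big(\frac{d(y)}{\delta\|y\|}\Big)\chi\Big(\frac1{\|y\|}\Big),\qquad
    \beta(\theta)=1-a(y)\chi\Big(\frac{\|z\|}{\|y\|}\Big),
\]
\[
    \calR(\theta)=a(y)\chi\Big(\frac{\|z\|}{H\|y\|}\Big)\rho(y)+\beta(\theta)z .
\]
Terms containing $a$ are extended by zero off the tube and at $y=0$. Then $\calR$ is smooth, and it equals $z$ for $\|y\|\le1/2$. For $y\neq0$, its Jacobian has full rank in each of three cases.
\begin{itemize}
    \item If $\|z\|\ge2\|y\|$, then $\beta=1$ and $\nabla\beta=0$, and $\|\partial_z\calR-I\|\le1/2$ by the choice of $H$.
    \item If $\|z\|<2\|y\|$ and $\beta>0$, then $\partial_z\calR=\beta I+z(\nabla_z\beta)^\top$. This is positive definite, because $\nabla_z\beta$ is a nonnegative multiple of $z$.
    \item If $\|z\|<2\|y\|$ and $\beta=0$, then $\beta$ is at its minimum and $a=1$ is at its maximum. Their gradients vanish, so $\partial_y\calR=\partial_y\rho$, which is onto.
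\end{itemize}
Thus $K(\theta)\in\SPD$ everywhere. We have $\calR(2\theta)=2\calR(\theta)$ whenever $\|y\|\ge1$ or $\|z\|\ge2H\|y\|$, and in particular outside a ball. Therefore $K$ has compact range in $\SPD$, and
\begin{equation}\label{eq:growth}
    \|\calR(\theta)\|\le C(1+\|\theta\|),\qquad \|\nabla^2\calR(\theta)\|\le\frac{C}{1+\|\theta\|}.
\end{equation}
These bounds make the Hessian of every $\L_P$ bounded, so Assumption~\ref{ass} holds.

\textit{Step 4: exponential growth.} On the open set $\mathcal{O}=\{d(y)<\delta\|y\|,\ \|z\|<\|y\|\}$, define
\[
    W(\theta)=q(y)-\Gamma\big(d(y)^2+\|z\|^2\big),\qquad \mathcal{C}=\{\theta\in\mathcal{O}:W(\theta)\ge0\},
\]
where $\Gamma>0$. There are constants independent of $\Gamma$ with
\begin{equation}\label{eq:Wbound}
    W\le q\le C_1\|\rho\|^2\le C_2\|y\|^2 .
\end{equation}
For large $\Gamma$, the set $\mathcal{C}$ is therefore compact modulo doubling. As $\Gamma\to\infty$, it decreases to $(\calN\cap\{q\ge0\})\times\{0\}$. By \eqref{eq:V}, the continuous function $-\langle\nabla W,(V,0)\rangle=-\langle\nabla q,V\rangle$ is independent of $\Gamma$ and is positive on this limiting set. So we can fix $\Gamma$ and $c_1>0$ with
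\begin{equation}\label{eq:Wdot}
    -\langle\nabla W,(V,0)\rangle\ge2c_1\|\theta\|^2\quad\text{on }\mathcal{C}.
\end{equation}

For $\theta\in\mathcal{C}$, let $\theta^+=\theta-\eta(\nabla\rho\,\Lambda'\rho,0)$, where $\eta\le\eta_0$ and $\|\Lambda'-\Lambda(\nabla\rho^\top\nabla\rho)\|\le\varepsilon_0$. If $\eta_0$ and $\varepsilon_0$ are small, then $\theta^+\in\mathcal{O}$ and
\[
    W(\theta^+)\ge W(\theta)+c_1\eta\|\theta\|^2\ge(1+c_1\eta/C_2)W(\theta).
\]
Indeed, on the compact set $\mathcal{C}\cap\{1\le\|\theta\|\le2\}$ this follows from \eqref{eq:Wdot}, the mean value theorem, and the uniform continuity of $\nabla W$ nearby. Doubling and halving extend it to all of $\mathcal{C}$.

Finally, let $\mathcal{U}=\{\theta\in\mathcal{O}:W(\theta)>C_2\}$. This set is open, and it is nonempty because $Q$ takes a positive value. On $\mathcal{U}$ we have $\|y\|>1$ by \eqref{eq:Wbound}, so $\calR(\theta)=\rho(y)$ there and $\theta^+$ is the step \eqref{eq:gd}. The iterates thus stay in $\mathcal{U}$, and $W$ grows geometrically along them. Likewise, \eqref{eq:Wdot} gives $\dot W\ge(2c_1/C_2)W$ along \eqref{eq:flow}. A solution cannot leave $\mathcal{U}$, since the closure of $\mathcal{U}$ lies in $\mathcal{O}$ and $W$ increases. The bound $\|\calR\|^2\ge W/C_1$ completes the proof.
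\end{proof}

\begin{corollary}[Norm or Divergence]\label{cor:norm}
A rule with an invariant norm is stable, and a rule without one is divergent.
\end{corollary}
\begin{proof}
The solution operator of \eqref{eq:res} is a limit of products of matrices in $\mathcal{E}$, so an invariant norm of the residual never increases. The second claim combines Lemma~\ref{lem:norm} and Theorem~\ref{thm:construct}.
\end{proof}

We now show that an invariant norm must come from a fixed loss.

\begin{theorem}[Descent or Divergence]\label{thm:main}
Let $n\ge3$. A rule is stable if and only if it is a descent rule, and every other rule is divergent. For a loss weighting rule, the matrix $P$ in \eqref{eq:descent} is a weight matrix.
\end{theorem}
\begin{proof}
Condition \eqref{eq:descent} is equivalent to the invariance of the norm $(r^\top Pr)^{1/2}$. By Corollary~\ref{cor:norm}, the first claim follows once we show that every invariant norm $N$ has this form.

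Let $v\in\R^n$ have no zero entry, and put $K_j=vv^\top+I/j$. Along a subsequence, $\Lambda(K_j)/\|\Lambda(K_j)\|$ converges to a matrix $\Lambda_v$. Depending on the kind of rule, $\Lambda_v$ is either diagonal, nonnegative, and nonzero, or it is positive definite. In both cases $w=\Lambda_vv$ satisfies $\langle v,w\rangle>0$. The matrices $\exp(-tA(K_j)/\|\Lambda(K_j)\|)\in\mathcal{E}$ converge to $e^{-tvw^\top}$. Letting $t\to\infty$, we see that
\[
    \Pi_v=I-\frac{vw^\top}{\langle v,w\rangle}
\]
does not increase $N$. Its transpose is therefore a projection onto $v^\perp$ of norm one for the dual norm $N^*$. These projections are uniformly bounded. By taking limits, we obtain such a projection onto $v^\perp$ for every $v\ne0$.

The Blaschke--Kakutani theorem \cite{Kakutani,Amir} states that a real normed space of finite dimension at least three is an inner product space if each of its linear hyperplanes is the range of a projection of norm one. Hence $N^*$ is Euclidean, and $N(r)^2=r^\top Pr$ for some $P\in\SPD$.

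Now let $\Lambda$ be a loss weighting rule that satisfies \eqref{eq:descent}. A projection of norm one in an inner product space is orthogonal. Applied to $\Pi_v$, this shows that $Pv$ is a multiple of $\Lambda_vv$, and the multiple is positive because $v^\top Pv>0$. Thus $v_k(Pv)_k\ge0$ for every $k$ and, by continuity, for every $v\in\R^n$. Taking $v=e_k+se_l$ with $l\ne k$ and $s\in\R$ arbitrary gives $P_{kl}=0$. So $P$ is diagonal, and it is then a positive multiple of $\Lambda_v$ for any $v$ without zero entries. Hence $P$ is constant on each block.
\end{proof}

The strict form of \eqref{eq:descent} gives convergence by the usual argument.

\begin{proposition}[Convergence of Strict Descent Rules]\label{prop:linear}
Let $\Lambda$ be a strict descent rule, and let $\calR$ satisfy Assumption~\ref{ass}. There are $\mu,\eta_0>0$ such that \eqref{eq:gd}, with $\Lambda_t=\Lambda(K(\theta_t))$ and $\eta\le\eta_0$, satisfies
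\[
    \L_P(\theta_t)\le(1-\mu\eta)^t\L_P(\theta_0)\qquad\text{for every }\theta_0 .
\]
The iterates converge to a zero of $\calR$.
\end{proposition}
\begin{proof}
By compactness, there are $\mu,M>0$ with
\[
    r^\top PK\Lambda(K)r\ge\mu\,r^\top Pr,\qquad r^\top\Lambda(K)K\Lambda(K)r\le M\,r^\top Pr
\]
whenever $k_{\min}I\preceq K\preceq k_{\max}I$. If $\nabla\L_P$ is $L$-Lipschitz, Taylor's formula gives $\L_P(\theta_{t+1})\le(1-2\mu\eta+LM\eta^2)\L_P(\theta_t)$. Take $\eta_0=\mu/(LM)$. The step lengths then decay geometrically, so the iterates converge.
\end{proof}

If $\Lambda$ is a descent rule, then $\Lambda+\varepsilon P$ is a strict one for every $\varepsilon>0$. So for $n\ge3$, every rule that converges on all problems for small $\eta$ is a descent rule, and every descent rule is a limit of rules that do converge.

\begin{remark}
The residual in Theorem~\ref{thm:construct} is the physics-informed residual of a smooth model, for any linear PDE whose $n$ collocation functionals are linearly independent. Choose smooth functions $\psi_j$ dual to these functionals, and set $u_\theta=\sum_j(\calR(\theta)_j+f_j)\psi_j$, where $f_j$ is the datum at the $j$-th point. This model, and the condition number of its kernel, depend on the rule. We do not claim divergence for a particular standard architecture.
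\end{remark}

\section{Stable Weights for Interior and Boundary Losses}\label{sec:angle}

We now make \eqref{eq:descent} explicit. For $m=2$, define $\gamma(K)\in(0,\pi/2]$ by
\[
    \cos\gamma(K)=\big\|K_{DD}^{-1/2}K_{DB}K_{BB}^{-1/2}\big\| .
\]
If $K=J^\top J$ with $J=(J_D\ \ J_B)$, then $\gamma(K)$ is the smallest angle between the column spaces of $J_D$ and $J_B$. For $J=\nabla\calR$, these are the spans of the interior and of the boundary gradients.

\subsection{The Angle Bound}

\begin{lemma}[Descent for Two Blocks]\label{lem:angle}
Let $K\in\SPD$, $\Lambda=\diag(\lambda_DI,\lambda_BI)$, and $P=\diag(\omega I,I)$, with $\lambda_D,\lambda_B,\omega>0$. Then $r^\top PK\Lambda r\ge0$ for all $r$ if and only if
\begin{equation}\label{eq:angle}
    \frac{|\lambda_D-\omega\lambda_B|}{\lambda_D+\omega\lambda_B}\le\sin\gamma(K).
\end{equation}
The form is positive definite if and only if the inequality is strict.
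\end{lemma}
\begin{proof}
Let $b=(\lambda_D-\omega\lambda_B)/(\lambda_D+\omega\lambda_B)$. After scaling $\Lambda$, we may assume that $\lambda_D=\omega(1+b)$ and $\lambda_B=1-b$. With $g_D=\omega J_Dr_D$ and $g_B=J_Br_B$,
\begin{equation}\label{eq:form}
    r^\top PK\Lambda r=\big\langle g_D+g_B,(1+b)g_D+(1-b)g_B\big\rangle=(1+b)\|g_D\|^2+(1-b)\|g_B\|^2+2\langle g_D,g_B\rangle .
\end{equation}
For given lengths of $g_D$ and $g_B$, the minimum of $\langle g_D,g_B\rangle$ is $-\|g_D\|\|g_B\|\cos\gamma$. So the form is nonnegative exactly when $1-b^2\ge\cos^2\gamma$, and positive definite exactly when $1-b^2>\cos^2\gamma$.
\end{proof}

\begin{theorem}[Stable Rules for Two Losses]\label{thm:angle}
Let $m=2$ and $n\ge3$. A loss weighting rule $(\lambda_D(K),\lambda_B(K))$ is stable if and only if there is a constant $\omega>0$ such that \eqref{eq:angle} holds for every $K\in\SPD$. If there is no such constant, the rule is divergent. If \eqref{eq:angle} is strict for every $K$, the rule converges linearly as in Proposition~\ref{prop:linear}.
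\end{theorem}
\begin{proof}
Every weight matrix is a multiple of some $\diag(\omega I,I)$. Apply Lemma~\ref{lem:angle} in Theorem~\ref{thm:main} and Proposition~\ref{prop:linear}.
\end{proof}

A rule that sees only the diagonal blocks cannot tell when the angle is small. This has the following consequence for any number of losses.

\begin{corollary}[Rules Based on Diagonal Blocks]\label{cor:diag}
Let $n\ge3$, and let $\Lambda$ be a loss weighting rule that depends only on $K_{11},\dots,K_{mm}$. If all ratios $\lambda_i/\lambda_j$ are constant, then $\Lambda$ is a strict descent rule. Otherwise it is divergent.
\end{corollary}
\begin{proof}
If the ratios are constant, then $\Lambda(K)$ is a positive multiple of a fixed $P$, and \eqref{eq:descent} is strict. Conversely, suppose that $\Lambda$ is not divergent. By Theorem~\ref{thm:main}, it satisfies \eqref{eq:descent} for a weight matrix $P$, say with weights $\omega_1,\dots,\omega_m$. Fix the diagonal blocks and two indices $i\ne j$. For unit vectors $e,e'$ and $0<c<1$, set
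\[
    K_{ij}=K_{ji}^\top=c\,K_{ii}^{1/2}e\,e'^\top K_{jj}^{1/2},
\]
and let all other off-diagonal blocks vanish. Then $K\in\SPD$, and $\Lambda(K)$ does not depend on $c$. Lemma~\ref{lem:angle}, applied to vectors supported on blocks $i$ and $j$, gives
\[
    |\omega_j\lambda_i-\omega_i\lambda_j|\le(\omega_j\lambda_i+\omega_i\lambda_j)\sqrt{1-c^2}.
\]
Letting $c\to1$ yields $\lambda_i/\lambda_j=\omega_i/\omega_j$.
\end{proof}

Thus \eqref{eq:trace} is divergent for $n\ge3$. So are its nonzero powers, its analogues with block eigenvalues or determinants, and its versions with one weight per point. Confining a nonconstant ratio to a narrow fixed interval does not help.

\begin{remark}\label{rem:HP}
Since our examples satisfy \cite[Assumption~1]{HP}, Theorems~1 and~2 and Corollary~1 of \cite{HP} need a further hypothesis, such as strict descent. Their proofs rest on the bound $r^\top K\Lambda r\ge\lambda_{\min}(K)\lambda_{\min}(\Lambda)\|r\|^2$, which treats $K\Lambda$ as symmetric. For $K=\left(\begin{smallmatrix}9&2\\2&1\end{smallmatrix}\right)$, the weights \eqref{eq:trace}, and $r=(1,-1)$, the left side is $-20/9$. The spaced update rule and the sketching estimates of \cite{HP} do not use this bound.
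\end{remark}

In practice the kernel is refreshed only occasionally, or is averaged over past steps \cite{HP}. A delay that is fixed independently of $\eta$ does not remove the divergence.

\begin{corollary}[Delayed Updates]
Let $\Lambda$ be divergent, let $\ell\ge1$ be an integer, and let $\alpha\in(0,1]$. Run \eqref{eq:gd} with $\Lambda_t=\Lambda(\widehat K_t)$, where $\widehat K_0=K(\theta_0)$ and either
\[
    \widehat K_t=K(\theta_{\ell\lfloor t/\ell\rfloor})\qquad\text{or}\qquad\widehat K_t=(1-\alpha)\widehat K_{t-1}+\alpha K(\theta_t).
\]
On the problem of Theorem~\ref{thm:construct}, the residual grows exponentially for all $\theta_0\in\mathcal{U}$ and all sufficiently small $\eta$.
\end{corollary}
\begin{proof}
By \eqref{eq:growth}, a step with small $\eta$ and $\|\Lambda_s-\Lambda(K(\theta_s))\|\le\varepsilon_0$ changes $K$ by at most $C\eta$. If all steps before time $t$ are of this kind, then $\|\widehat K_t-K(\theta_t)\|\le C\eta\max\{\ell,1/\alpha\}$. The rule is uniformly continuous near the compact range of $K$, so for small $\eta$ step $t$ is also of this kind. The claim follows by induction from Definition~\ref{def:main}.
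\end{proof}

\subsection{Algorithm with Clipped Weights}

Algorithm~\ref{alg:clip} follows the ratio of the trace weights as far as a fraction $\sigma$ of the angle bound permits. For every value of $\omega$, it is a strict descent rule by Lemma~\ref{lem:angle}. It therefore converges linearly under Assumption~\ref{ass} for small $\eta$, with no restriction on $k_{\max}/k_{\min}$.

\begin{algorithm}[ht]
\caption{Gradient Descent with Angle-Clipped NTK Weights}\label{alg:clip}
\begin{algorithmic}[1]
\Require $\theta_0$, learning rate $\eta$, and $\sigma\in(0,1)$
\State $\omega\gets\Tr K_{BB}(\theta_0)/\Tr K_{DD}(\theta_0)$
\For{$t=0,1,2,\dots$}
    \State $K\gets K(\theta_t)$ and $b\gets(\Tr K_{BB}-\omega\Tr K_{DD})/(\Tr K_{BB}+\omega\Tr K_{DD})$
    \State Clip $b$ to the interval $[-\sigma\sin\gamma(K),\,\sigma\sin\gamma(K)]$
    \State $\theta_{t+1}\gets\theta_t-\eta\big(\omega(1+b)\nabla\L_D(\theta_t)+(1-b)\nabla\L_B(\theta_t)\big)$
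\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cheap}
Computing $\gamma$ requires the full kernel. A method that also looks at the residual can use a standard sufficient descent test instead. With $g_D=\omega\nabla\L_D$ and $g_B=\nabla\L_B$, clip $b$ so that
\[
    |b|\le\sigma\qquad\text{and}\qquad |b|\,\big|\|g_D\|^2-\|g_B\|^2\big|\le\sigma\|g_D+g_B\|^2 .
\]
Then \eqref{eq:form} is at least $(1-\sigma)\|\nabla\L_P\|^2\ge(1-\sigma)k_{\min}\|Pr\|^2$ at $r=\calR(\theta_t)$, and the proof of Proposition~\ref{prop:linear} applies.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Two Residuals}

The hypothesis $n\ge3$ cannot be dropped. With one interior and one boundary point, there are many stable rules that use only the diagonal of the kernel.

\begin{theorem}[Classification for Two Residuals]\label{thm:two}
Let $n=2$, and let $\Lambda$ be a loss weighting rule that depends only on $K_{11}$ and $K_{22}$. Put
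\[
    s=\sqrt{K_{11}/K_{22}},\qquad \varphi=s\lambda_1/\lambda_2 .
\]
The rule is stable if $\varphi$ is a nondecreasing function of $s$ alone, and it is divergent otherwise. In particular, $\lambda_i=(\Tr K/K_{ii})^\nu$ is stable if and only if $\nu\le1/2$.
\end{theorem}
\begin{proof}
Let $v_\pm=(s,\pm1)$. The kernels with a given diagonal are
\[
    K=\tfrac12K_{22}\big((1+c)v_+v_+^\top+(1-c)v_-v_-^\top\big),\qquad -1<c<1 .
\]
Since $\Lambda v_\pm=\lambda_2(\varphi,\pm1)$, the matrix $A(K)$ is a positive multiple of $(1+c)(I-\Pi_+)+(1-c)(I-\Pi_-)$, where
\[
    \Pi_\pm r=\frac{r_1\mp sr_2}{1+s\varphi}\,(1,\mp\varphi).
\]
A norm is invariant if and only if no projection $\Pi_\pm$ increases it. Necessity follows by letting $c\to\pm1$ and then $t\to\infty$. Sufficiency follows because every matrix in $\mathcal{E}$ has the form $e^{-t}e^{t\Pi}$, with $t\ge0$ and $\Pi$ a convex combination of $\Pi_+$ and $\Pi_-$.

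Suppose that an invariant norm exists, and let two diagonals give the pairs $(s,\varphi)$ and $(s',\varphi')$. The product of the two projections $\Pi_-$ has the eigenvalue
\[
    \frac{(1+s\varphi')(1+s'\varphi)}{(1+s\varphi)(1+s'\varphi')}=1-\frac{(s-s')(\varphi-\varphi')}{(1+s\varphi)(1+s'\varphi')}.
\]
This is at most one, so $(s-s')(\varphi-\varphi')\ge0$. If $s=s'$, then perturbing $s'$ in both directions and using continuity gives $\varphi=\varphi'$. Hence $\varphi$ is a nondecreasing function of $s$.

Conversely, let $\varphi(s)$ be nondecreasing, and define
\[
    N(r)=\sup_{s>0}\frac{|r_1|+s|r_2|}{G(s)},\qquad G(s)=\exp\int_1^s\frac{\varphi(t)}{1+t\varphi(t)}\,dt .
\]
For $r=(1,\pm\varphi(s_0))$, the logarithmic derivative of the quotient has the sign of $\varphi(s_0)-\varphi(s)$. The supremum is therefore attained at $s_0$. Since $N$ is homogeneous and monotone in $|r_1|$ and $|r_2|$, it is finite everywhere, and so it is a norm. Finally, $N(\Pi_\pm r)=|r_1\mp sr_2|/G(s)\le N(r)$.

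Corollary~\ref{cor:norm} now gives the classification. For the power rule, $\varphi=s^{1-2\nu}$.
\end{proof}

The stable power rules with $\nu\ne0$ are not descent rules. Indeed, the last paragraph of the proof of Theorem~\ref{thm:main} and the argument of Corollary~\ref{cor:diag} also apply to descent rules with $n=2$, and they force a constant ratio. The trace weights have $\nu=1$, so they are divergent for all block sizes.

\subsection{Poisson, Heat, and Wave Equations on a Square}

We next estimate how much room \eqref{eq:angle} leaves at the kernel of an actual network. Let $\Omega=(0,1)^2$ and
\[
    \mathcal{D}u=a_1\partial_1^2u+a_2\partial_2^2u+b_1\partial_1u+b_2\partial_2u+F(u),
\]
with constant coefficients and smooth $F$. Suppose that the boundary block prescribes the values of $u$ on the two edges through the origin. Counting initial values as boundary data, this includes the wave equation used as a benchmark in \cite{WangNTK,HP}.

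\begin{proposition}[Small Angle near a Corner]\label{prop:corner}
Let $u_\theta(x)$ be smooth in $(\theta,x)$ up to the boundary, and fix $\theta$ with $\nabla_\theta\mathcal{D}u_\theta(0)\ne0$. Suppose that $K(\theta)\in\SPD$, and that within distance $h\le1$ of the origin there are an interior collocation point and three distinct such boundary points on each edge. Then $\sin\gamma(K(\theta))\le Ch$, where $C$ depends on the model, $\theta$, and $\mathcal{D}$, but not on the collocation points.
\end{proposition}
\begin{proof}
Let $\phi(x)=\nabla_\theta u_\theta(x)$ and $\psi(x)=\nabla_\theta\mathcal{D}u_\theta(x)$, and let $S_B$ be the span of the boundary gradients. On each edge, the quadratic interpolant of $\phi$ at the three points has its coefficients in $S_B$. By Rolle's theorem, applied to $\langle\phi,e\rangle$ for unit vectors $e$, its derivatives of orders $0$, $1$, and $2$ at the origin differ from those of $\phi$ by at most $h\|\phi\|_{C^3}$. The vector $\psi(0)$ is a fixed linear combination of these derivatives of $\phi$, so it lies within $O(h)$ of $S_B$. At the interior point $x$, we have $\psi(x)=\psi(0)+O(h)$. For small $h$ it follows that $\sin\gamma\le\operatorname{dist}(\psi(x),S_B)/\|\psi(x)\|=O(h)$. For larger $h$ the bound holds after increasing $C$.
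\end{proof}

At such a kernel, every stable rule has $\lambda_D/\lambda_B=\omega(1+O(h))$. The eigenvalues of $K\Lambda$ then agree with those of $KP$ up to a common factor and a relative error $O(h)$. So the rule conditions the problem essentially no better than its own fixed reference weights do.

\section{Conclusion}

We classified the continuous weighting rules based on the neural tangent kernel. With three or more residuals, a rule is stable on all regular problems exactly when it descends one fixed loss, and otherwise it diverges exponentially on a problem with $2n+3$ parameters. For two losses, the permitted imbalance is the sine of the angle between the interior and boundary gradients. A convergence guarantee for more aggressive weights must therefore use something besides the current kernel, such as the residual (Remark~\ref{rem:cheap}), the training history, or the architecture. It remains open to classify rules that depend on the residual, and to decide whether the divergence occurs for a standard feedforward network.

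\appendix

\section{Proof of Lemma \ref{lem:escape}}\label{app:escape}
\begin{proof}
The given product is the monodromy matrix of $\dot r=-A(\bar K(\tau))r$ for a piecewise constant periodic path $\bar K$. Replace each jump by linear interpolation over a short interval. The new path stays in a fixed compact subset of the convex set $\SPD$, so $A(\bar K)$ changes by an arbitrarily small amount in $L^1$. By Gr\"onwall's inequality and the continuity of the spectral radius, we obtain a continuous periodic path whose monodromy matrix still has spectral radius greater than one.

Let $T$ be twice its period. By Floquet's theorem, the fundamental matrix is $Y(\tau)e^{\tau B}$, where $B$ is real and $Y$ is real, invertible, $C^1$, and $T$-periodic. Some eigenvalue of $B$ has positive real part. Choose $\mu>0$ below this real part and different from the real parts of all eigenvalues of $B$, and let $B_\mu=B-\mu I$. Write $\xi=\xi_++\xi_-$ for the decomposition of $\xi\in\R^n$ along the unstable and stable subspaces of $B_\mu$. Define
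\[
    Q_0(\xi)=\int_0^\infty\|e^{-sB_\mu}\xi_+\|^2\,ds-\int_0^\infty\|e^{sB_\mu}\xi_-\|^2\,ds .
\]
This quadratic form takes a positive value, since the unstable subspace is nontrivial. Its derivative along $\dot\xi=B_\mu\xi$ is $\|\xi_+\|^2+\|\xi_-\|^2$. Its derivative along $\dot\xi=B\xi$ is therefore
\[
    2\mu Q_0(\xi)+\|\xi_+\|^2+\|\xi_-\|^2,
\]
which is positive when $Q_0(\xi)\ge0$ and $\xi\ne0$. The substitution $\xi=Y(\tau)^{-1}r$ turns $\dot r=-A(\bar K(\tau))r$ into $\dot\xi=B\xi$. Hence $Q(r,\tau)=Q_0(Y(\tau)^{-1}r)$ satisfies \eqref{eq:escape}.
\end{proof}

\end{document}
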